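# Formula-by-Formula Query Bounds for Learning Monotone Read-Once Threshold Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Karpinski showed that a monotone read-once threshold formula on $n$ variables can be identified with $O(n^3)$ membership queries. We bound the number of queries separately for each formula. We define a covering number $\tau(f)$ and give a deterministic polynomial time algorithm that identifies $f$ with $O(\min\{n^2,(n+\tau(f))\log n\})$ queries.

A regrouping of $f$ has the same gates as $f$, and differs only in how subformulas are distributed among the children of certain gates. If some bounded-error learner for the whole class makes at most $q$ expected queries on every regrouping of $f$, then our algorithm makes $O(n\log n+q\log^2 n)$ queries on $f$. If the AND and OR gates of $f$, in nondegenerate form, have bounded fan-in, then $q$ can be replaced by the size of a smallest teaching set for $f$ itself. We also prove that the worst-case quantum membership query complexity of the class is $\Theta(n^{3/2})$.

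## 1 Introduction

A read-once formula over the threshold basis (an ROTB formula) is a tree whose leaves are distinct unnegated variables, and whose gates test whether at least $k$ of their $m$ inputs are true. In this paper we ask how many membership queries are needed to identify a particular formula of this kind.

Angluin, Hellerstein and Karpinski [AHK 93] used $O(n^2)$ queries for formulas over (AND, OR); see [B 17] for a survey. Hellerstein and Karpinski [HK 90] learned all ROTB formulas with $O(n^3)$ queries in time $O(n^3)$. Hancock [H 90] independently obtained a similar result, and the journal account is [BHHK 94]. We know of no better published bound for the class.

A worst-case bound hides large differences between formulas, even over one basis. Take $\sqrt n$ gates of type "at least 2 of $\sqrt n$" on disjoint variables. Our algorithm learns their AND with $O(n\log n)$ queries. Every learner for the class needs $\Omega(n^{3/2}/\log n)$ queries for their OR. The difference is that one query can examine all the gates in the first formula, but only one gate in the second.

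The number $\tau(f)$, defined in Section 2, measures this effect in an arbitrary formula. We prove the following results.

1. A deterministic algorithm identifies every ROTB formula $f$ with $O(\min\{n^2,(n+\tau(f))\log n\})$ queries, in time $O(n^3)$ (Theorem 1).
2. Suppose a randomized learner is correct with probability at least $2/3$ on every ROTB formula, and makes at most $q$ expected queries on each regrouping of $f$. Then our algorithm makes $O(n\log n+q\log^2n)$ queries on $f$ (Corollary 2.1). The competing learner may be designed for $f$.
3. If the AND and OR gates of the nondegenerate form of $f$ have bounded fan-in, our algorithm makes $O(n\log n+T(f)\log^2n)$ queries. Here $T(f)$ is the number of examples needed merely to verify $f$ within the class (Theorem 3). This is false without a restriction on fan-in.
4. With quantum membership queries, $\Theta(n^{3/2})$ queries are necessary and sufficient in the worst case (Theorem 4).

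The comparison in item 2 is modelled on the order-oblivious instance optimality of Afshani, Barbay and Chan [ABC 17]. Teaching sets are studied in [GK 95].

Several ingredients come from earlier work. Isolating subformulas by minterms and maxterms is the method of [HK 90]. Lemma 2 adapts path-based search for strong components [G 00]. At a single gate we have to learn a hidden partition, a problem studied in [RS 07]. Black, Mazumdar and Saha [BMS 25] gave nearly tight worst-case bounds for it with queries of bounded size, and testing pairs of chunks appears in their work. Our way of removing large parts first is in the spirit of [MG 82]. We also use heavy paths [ST 83] and the standard analysis of greedy multicover [D 82]. The main new steps are to solve the partition problems of many gates with shared queries, and to show that no learner can share queries much better.

## 2 Preliminaries

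Let $V$ be a set of $n\ge2$ variables. Logarithms are binary. For $S\subseteq V$, the assignment $1_S$ is 1 exactly on $S$. A *minterm* of a monotone function $g$ is a minimal set $S$ with $g(1_S)=1$.

The gate $Th_k^m$, where $m\ge2$ and $1\le k\le m$, is true when at least $k$ of its $m$ inputs are true. It is an OR if $k=1$, an AND if $k=m$, and *proper* otherwise. An ROTB formula is built from these gates and need not use every variable. We take formulas to be *nondegenerate*: no AND is a child of an AND, and no OR is a child of an OR. This form is unique [HNW 90].

For a node $x$, let $f_x$ be its subformula and $V(x)$ its set of variables. The nodes of $f_x$, including $x$, are *below* $x$. A minterm of a gate $Th_k^m$ meets exactly $k$ children, each in a minterm of that child.

The dual $f^d(a)=\neg f(\neg a)$ is obtained by replacing each $Th_k^m$ with $Th_{m-k+1}^m$. A query to $f^d$ costs one query to $f$.

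At each gate, fix a child with the most variables and call it *heavy*. The other children are *light*. A path from the root enters at most $\log n$ light children.

The *summands* of a node are its children if it is an OR, and the node itself otherwise. Its *factors* are defined in the same way with AND. By nondegeneracy, a summand is never an OR and a factor is never an AND.

A gate $v=Th_k^m$ is *low* if $2\le k\le m/2$. The summands of one child of $v$ form a *block*, and the members of the blocks are the *items* of $v$. If the block sizes are $s_1\ge\dots\ge s_m$, put
$$M(v)=\sum_i s_i,\qquad W(v)=\sum_{i,j}\min(s_i,s_j)=\sum_i(2i-1)s_i,\qquad d(v)=\frac{W(v)}{k^2}.$$
A node is an item of at most one gate, so $\sum_vM(v)\le2n$. A gate is *high* if it is low in $f^d$. Its blocks and items are defined dually.

**Definition.** A *regrouping* of $f$ is obtained by redistributing, at any number of low or high gates, the items of the gate among its blocks, without changing the size of any block.

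**Definition.** Given a set $U$ of low gates, call a node *marked* if a member of $U$ is below it. The set $U$ is *compatible* if

- (C1) every gate $Th_k^m$ has at most $k$ marked children, and
- (C2) every $v\in U$ has at most one marked child, and has none if its threshold is 2.

Singletons are compatible, and so are subsets of compatible sets.

**Definition.** Let $\tau_0(f)$ be the least total weight of a nonnegative weighting $(y_U)$ of the compatible sets such that $\sum_{U\ni v}y_U\ge d(v)$ for every low gate $v$. Put $\tau(f)=\tau_0(f)+\tau_0(f^d)$.

In the example of Section 1, each low gate has $d(v)=n/4$. The AND has $\tau=n/4$, and the OR has $\tau=n^{3/2}/4$.

## 3 Learning the Skeleton of a Threshold Formula

### 3.1 Findmin

Let $g$ be monotone with $g(1_V)=1$. We use the standard binary search method for finding a minterm.

**Findmin$(g)$**

1. Let $S=\emptyset$, and let $L$ be a list of $V$.
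2. While $g(1_S)=0$, find the shortest prefix $L'$ of $L$ with $g(1_{S\cup L'})=1$. Add its last element $y$ to $S$, and set $L:=L'-y$.
3. Return $S$.

For each chosen $y$, the final set $S-y$ is contained in the set $S\cup(L'-y)$ on which $g$ was 0 just before $y$ was added. So the result is a minterm. The cost is $O(1+|S|\log n)$ queries.

### 3.2 The basic subroutine

Let $c$ be a node, $S$ a minterm of $f_c$, and $z\in S$. The path from $c$ to $z$ is a *spine*. Its gates are $v_1=c,v_2,\dots,v_h$, with $h=0$ if $c=z$. Their children off the path are *side children*. If $v_i=Th_k^m$, then $k-1$ of its side children meet $S$ and $m-k$ do not.

Let $Q_{v_i}$ consist of the factors of the side children that meet $S$. Let $P_{v_i}$ consist of the summands of the other side children. These nodes are the *pieces* of *level* $i$, and $\ell(x)$ denotes the level of a piece $x$. Put $Q=\bigcup_iQ_{v_i}$ and $P=\bigcup_iP_{v_i}$. Two members of $P_v$, or two members of $Q_v$, are *mates* if they come from the same child of $v$.

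The basic subroutine decomposes $f$ into spines. For each gate $v$ on a spine, it finds the child of $v$ on that spine and the sets $P_v$ and $Q_v$. Every piece is in turn the top of a spine. We call this information the *skeleton*.

If $P_v$ is empty then $v$ is an AND, and if $Q_v$ is empty then $v$ is an OR. In these cases the pieces are the side children themselves. Thus the skeleton, together with the mate relation at proper gates, determines $f$.

### 3.3 Outline of the algorithm

We first find the skeleton, and a supply of completely known children at each proper gate. This takes $O(n\log n)$ queries. Each unfinished gate then issues a sequence of requests, each asking whether a few items include undiscovered mates. We repeatedly make the query that tests the largest number of current requests. One answer settles all of them, and the other leads to a new pair of mates.

### 3.4 Lemmas

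Fix a spine. Let $\Phi(A,B,\varepsilon)$ be the value of $f_c$ when $A$ is the set of false pieces in $Q$, $B$ is the set of true pieces in $P$, and $z=\varepsilon$. If the variable sets of the pieces are known, evaluating $\Phi$ takes one query to $f_c$: give all variables of a piece the value wanted for that piece.

**Lemma 1** *Let $a_i$ and $b_i$ count the side children of $v_i$ that contain a member of $A$ and of $B$, respectively. If $a_i=b_i$ for all $i$, then $\Phi(A,B,\varepsilon)=\varepsilon$. Otherwise $\Phi(A,B,\varepsilon)=1$ exactly when $b_i>a_i$ at the least $i$ with $a_i\ne b_i$.*

*Proof:* A gate $v_i$ of threshold $k$ has $k-1-a_i+b_i$ true side children. It is true if $b_i>a_i$, and false if $b_i<a_i$. Otherwise it copies its child on the spine. □

**Lemma 2** *Given $P$, $Q$ and an oracle for $\Phi$, the levels of all pieces can be found with $O((|P|+|Q|)\log n)$ queries.*

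*Proof:* Call $P$ and $Q$ the two kinds of pieces. By Lemma 1, for $q\in Q$ and $Y\subseteq P$, we have $\Phi(\{q\},Y,1)=1$ exactly when $Y$ has a member of level at most $\ell(q)$. For $p\in P$ and $Y\subseteq Q$, we have $\Phi(Y,\{p\},0)=0$ exactly when $Y$ has a member of level at most $\ell(p)$. Binary search finds such a member if there is one.

Keep a stack of disjoint groups of pieces, and repeat the following until all pieces have been output. If the stack is empty, push an unseen piece as a group. Otherwise let $C$ be the top group. For one member $x$ of each kind present in $C$, look for a piece $y$ of the other kind with $\ell(y)\le\ell(x)$ that is neither in $C$ nor already output.

- If there is no such $y$, pop and output $C$.
- If the $y$ found is unseen, push $\{y\}$.
- If it is on the stack, merge its group with all groups above it.

Each group lies within one level, and levels weakly decrease towards the top of the stack. A merge preserves this, because $\ell(y)\le\ell(x)$ forces the merged groups to have equal levels. Each piece is pushed once, and every other step reduces the number of groups. This gives the query bound.

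By the popping rule, if $x$ and $y$ are of different kinds and $\ell(y)\le\ell(x)$, then $y$ is output no later than $x$. Hence a level containing both kinds is output as a single group.

Suppose $x$ and $y$ are of the same kind and $\ell(y)<\ell(x)$. By nondegeneracy, some piece of the other kind has its level in $[\ell(y),\ell(x)]$. So again $y$ is output no later than $x$, and the groups appear in order of level. Two consecutive levels cannot both consist of the same single kind. The levels are therefore the groups containing both kinds, and the maximal runs of groups of one kind. □

Call a subset of $P_v$ or $Q_v$ *independent* if it contains no two mates.

**Lemma 3** *Let $v=Th_k^m$ be a proper gate on the spine, and let $w=\min(k,m-k+1)$. After $O(|P_v|+|Q_v|)$ queries, $w$ is known, and any set of at most $w$ members of $P_v$, or of $Q_v$, can be tested for independence with one query. If the set is dependent, $O(\log n)$ queries find two mates in it.*

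*Proof:* Maintain independent sets $A\subseteq Q_v$ and $B\subseteq P_v$ of equal size, initially empty. By Lemma 1, $A+q$ is independent exactly when $\Phi(A+q,B,1)=0$. Likewise $B+p$ is independent exactly when $\Phi(A,B+p,0)=1$.

Scan both sides for an extension, add the two pieces found, and repeat. A rejected piece never needs another test. When one side has no extension, $|A|=|B|=\min(k-1,m-k)=w-1$.

Now let $Y\subseteq P_v$ with $1\le|Y|\le w$, and take $A'\subseteq A$ of size $|Y|-1$. Then $Y$ is independent exactly when $\Phi(A',Y,0)=1$. The test for $Q_v$ is dual.

If $Y$ is dependent, find its shortest dependent prefix $y_1,\dots,y_i$. Then find the least $j<i$ such that $\{y_1,\dots,y_j,y_i\}$ is dependent. The pieces $y_j$ and $y_i$ are mates. □

### 3.5 Factors and Summands

The input to Factors is an oracle for a projection $g$ of $f$. It is assumed that $g=\bigwedge_{c\in F}f_c$, where $F$ is an unknown, possibly empty, set of non-AND nodes with disjoint variable sets. The output is the list of these nodes, with their skeletons. The procedure Summands is the dual: it runs Factors on the dual function and dualizes the result.

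**Factors$(g)$**

1. Let $S=\{z_1,\dots,z_t\}$ be Findmin$(g)$. Set $g_0:=g$ and $Q_0,\dots,Q_t:=\emptyset$.
2. For $l=1,\dots,t$:
   - (a) Let $P_l$ be the output of Summands on $g_{l-1}$ with $z_l=0$ and $z_{l+1}=\dots=z_t=1$.
   - (b) Put $Z_l=\bigcup_{p\in P_l}V(p)$. Let $g_l$ be $g_{l-1}$ with $z_l$ set to 1 and $Z_l$ set to 0.
3. For $l=t,\dots,1$:
   - (a) Use Lemma 2 to build a node $c_l$ whose spine ends in $z_l$ and has pieces $P_l$ and $Q_l$. The set $V(c_l)$ consists of $z_l$ and the variables of these pieces. The oracle for $f_{c_l}$ is $g_{l-1}$ with all other variables set to 1.
   - (b) By binary search, find the least $j\in\{0,\dots,l-1\}$ such that $g$ is 0 on the assignment whose set of zeros is $V(c_l)\cup Z_1\cup\dots\cup Z_j$. Add $c_l$ to $Q_j$.
4. Return $Q_0$.

**Lemma 4** *Factors is correct. The call Factors$(f)$ finds the factors of the root, and hence the skeleton of $f$, with $O(n\log n)$ queries.*

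*Proof:* We prove correctness of both procedures by induction on the number of variables of the nodes in $F$. Put $F_0=F$. We claim that $g_l=\bigwedge_{c\in F_l}f_c$ for a set $F_l$ of disjoint non-AND nodes, whose variables meet $S$ in the minterm $\{z_{l+1},\dots,z_t\}$ of $g_l$.

Assume this for $l-1$. Let $c_l$ denote the member of $F_{l-1}$ containing $z_l$, and let $P,Q$ be the pieces of its spine to $z_l$. The setting in step 2(a) makes all members of $Q$, and all other members of $F_{l-1}$, true. By Lemma 1 the remaining function is $\bigvee_{p\in P}f_p$. It has fewer variables, so $P_l=P$ by induction. Under the setting in step 2(b), $f_{c_l}$ becomes $\bigwedge_{q\in Q}f_q$. The claim follows with $F_l=(F_{l-1}-c_l)\cup Q$.

In particular $F_t$ is empty. So every node that occurs in some $F_i$ is $c_l$ for exactly one $l$. Let $j$ be the first index with $c_l\in F_j$. Then $c_l\in F$ if $j=0$, and otherwise $c_l$ is a $Q$-piece of the spine of $c_j$. We show that step 3(b) finds this $j$.

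The assignment tested for an index $i<l$ agrees with the settings that define $g_i$. On the variables of $F_i$ it is 0 exactly on $V(c_l)$. If $i\ge j$, then $c_l\in F_i$ and the answer is 0. If $i<j$, then $c_l$ is strictly below a member of $F_i$. That member is not an AND and has at most one false child, so the answer is 1.

All $Q$-pieces of $c_l$ have indices greater than $l$. Hence $Q_l$ is complete when step 3(a) uses it, and finally $Q_0=F$.

In each call, the variables of $F$ are partitioned into $S,Z_1,\dots,Z_t$. So over the whole recursion, each variable of $f$ is some $z_l$ exactly once. There are at most $n$ spines and $n+1$ calls. The top of each spine is a piece at most once, so there are at most $n$ pieces. The bounds for Findmin and Lemma 2 give $O(n\log n)$ queries. □

### 3.6 Closing children

At each proper gate we keep the pieces partitioned into *classes* of known mates, initially singletons. Joining two classes is a *link*. There are at most $n$ links in the whole run.

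A side child is *closed* once one class is known to consist of all its pieces. The child on the spine also counts as closed. The pieces of the remaining children are *open*, and a gate with open pieces is *open*. Put $\Lambda=2\lceil\log n\rceil$.

**Close$(v)$**

1. Apply Lemma 3 to $v$.
2. For each of $P_v$ and $Q_v$, do the following $\Lambda w$ times, or until that side has no open piece.
   - (a) Choose an open piece $y$. Split the other open pieces of that side into as few chunks of size at most $w-1$ as possible.
   - (b) For each chunk $C$, test one representative of each class meeting $C+y$ for independence. If they are dependent, make a link and repeat the test.
   - (c) Close the child containing $y$.

After step 2(b), every mate of $y$ is in its class, so step 2(c) is justified. A side with $N$ pieces has $N\ge w-1$. The number of tests that report independence on it is therefore at most $\Lambda w\lceil N/(w-1)\rceil\le4\Lambda N$. Every other test yields a link at cost $O(\log n)$. Thus all calls to Close together use $O(n\log n)$ queries.

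If $P_v$ still has open pieces, then $m-k>\Lambda w$, so $v$ is low and $k=w$. If $Q_v$ does, then $v$ is high and $m-k=w-1$. In either case the open pieces are items of $v$, and $v$ has at least $\Lambda w$ closed children.

The tree now known to the algorithm is the *draft*. It is the tree of $f$, except that open items are attached directly to their gate.

## 4 The Algorithm

### 4.1 Requests

Let $v$ be an open low gate of threshold $k$. Put $u=\max(1,\lfloor(k-1)/2\rfloor)$, so that $u\ge k/4$ and $2u\le\max(2,k-1)$.

A *request* is a set of at most $2u$ open items of $v$. The main algorithm will declare it *settled* only when any two mates in it are in the same class. The gate issues requests one at a time by the following procedure. Links may be made at any moment.

**Requests$(v)$**

1. Set $t:=u$.
2. Let $N$ be the number of open classes, and take one representative of each. Split them into $\lceil N/t\rceil$ groups of size at most $t$. Split each group into at most $t/u$ chunks of size at most $u$.
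3. For every two chunks of the same group, possibly equal, issue their union and wait until it is settled.
4. If $N\le t$, close all children of $v$ and stop. Otherwise double $t$ if more than $3N/4$ open classes remain, and in either case go to step 2.

When $N\le t$ there is only one group, so the classes at the end are exactly the open blocks.

### 4.2 Probes

A *probe* selects nodes of the draft from the top down, starting with the root.

- At a selected gate $Th_k^m$ that is not open, select exactly $k$ children.
- At a selected open low gate of threshold $k$, select exactly $k$ of its closed children and open items, with no two items from one class.
- At a selected open high gate, select all open items and all but $w-1$ of the closed children.

To query a probe, set the selected leaves to 1 and all other variables to 0. The probe *serves* an open low gate $v$ if it selects an item from every class that meets the current request of $v$.

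### 4.3 The main procedure

**Learn$(f)$**

1. Run Factors$(f)$. If it returns several nodes, join them by an AND.
2. Run Close$(v)$ for every proper gate $v$.
3. Start Requests$(v)$ for every open low gate. While such a gate remains:
   - (a) Query a probe that serves as many gates as possible.
   - (b) If the answer is 1, settle the current request of every gate served.
   - (c) If the answer is 0, make a link as in Lemma 5 below.
4. Perform step 3 on $f^d$, which closes the high gates of $f$.
5. Output the draft.

## 5 Correctness and Complexity

**Lemma 5** *If a probe has answer 1, the selected open items at every low gate are independent. If it has answer 0, a link can be made with $O(\log n)$ further queries.*

*Proof:* Call a selected low gate *faulty* if its selected open items are dependent. Unselected nodes are false. A faulty gate therefore has fewer than $k$ true children in $f$, and is false. At any other selected gate, exactly $k$ children in $f$ contain selected nodes. Such a gate is true exactly when all its selected children in the draft are true. By induction, the answer is 1 exactly when there is no faulty gate.

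Suppose the answer is 0. List the selected gates $x_1,\dots,x_r$ with descendants before ancestors. Modify the query by setting all of $V(x_1),\dots,V(x_i)$ to 1. The same induction shows that the answer is now 1 exactly when none of $x_{i+1},\dots,x_r$ is faulty. Binary search on $i$ finds a faulty gate. Lemma 3 then finds two mates among its at most $k=w$ selected open items. They are in different classes by the definition of a probe. □

**Lemma 6** *A gate $v$ issues at most $c_1(d(v)+M(v))$ requests, where $c_1$ is an absolute constant.*

*Proof:* Call one execution of steps 2 and 3 of Requests a *sweep*. A sweep issues at most $\lceil N/t\rceil(t/u)^2$ requests. Every sweep except the last has $N>t$, and so issues at most $2Nt/u^2$. The last sweep issues one request if it is also the first. Otherwise it issues at most $4Nt/u^2$, where $N,t$ are the values in the preceding sweep. It therefore suffices to bound the sum of $Nt$ over sweeps with $N>t$.

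Write $\sigma(x)=\sum_{i>x}s_i$. After a sweep, a block contains at most one class for each group. Apply this to the blocks with $i\le t/4$, and use the bound $s_i$ for the others. When $N>t$, the number of open classes left is at most
$$\frac t4\Big\lceil\frac Nt\Big\rceil+\sigma(t/4)\le\frac N2+\sigma(t/4).$$
So $t$ is doubled only if $N<4\sigma(t/4)$. The first sweep with a given $t>u$ thus has $N<4\sigma(t/8)$. The first sweep with $t=u$ has $N\le M(v)$.

While $t$ is unchanged, $N$ falls by a factor of at least $4/3$ in each sweep. Summing over $t=u,2u,4u,\dots$ gives
$$\sum Nt\le4uM(v)+16\sum_tt\,\sigma(t/8)\le4uM(v)+256\sum_i i\,s_i\le 4uM(v)+256\,W(v).$$
The middle inequality holds because the values $t<8i$ sum to less than $16i$. Divide by $u^2$ and use $u\ge k/4$. □

**Lemma 7** *If $U$ is a compatible set of open low gates, some probe serves at least $|U|/2$ gates.*

*Proof:* Each open high gate has at least $\Lambda w$ closed children. Choose among them $\Lambda$ disjoint *spare sets* of $w-1$ light children each, numbered $1,\dots,\Lambda$.

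The path to a member of $U$ enters at most $\log n\le\Lambda/2$ light children. So for some $j$, at least half of $U$ lies below no member of any spare set numbered $j$. Let $U'$ be this part of $U$. It is compatible. Mark nodes with respect to $U'$.

We construct a probe that selects every marked node of the draft. At an open high gate, omit spare set $j$. At a gate that is not open, (C1) lets us select all marked children.

Now consider an open low gate $v$. Condition (C1), applied to the OR children of $v$, shows that its marked items lie in different blocks, and hence in different classes. Applied to $v$, it shows that $v$ has at most $k$ marked children in the draft. Select these. If $v\in U'$, also select an item from each class that meets its request and is not yet represented. The request has at most $\max(2,k-1)$ items, so by (C2) at most $k$ nodes are selected. Fill the remaining places with closed children.

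This probe serves all of $U'$. □

**Theorem 1** *Learn is deterministic and exactly identifies every ROTB formula $f$ with*
$$O\big(\min\{n^2,\ (n+\tau(f))\log n\}\big)$$
*membership queries. Its running time is $O(n)$ times this bound, and in particular $O(n^3)$.*

*Proof:* By Lemma 5, step 3(b) settles a request only when distinct classes meeting it lie in distinct blocks. Hence children are closed correctly. By Lemma 7 applied to a singleton, every probe queried serves some gate. Each iteration therefore settles a request or makes a link. By Lemma 6 the algorithm terminates, and its output is $f$.

Steps 1 and 2 use $O(n\log n)$ queries. So do all iterations with answer 0, since there are at most $n$ links. We count the iterations of step 3 with answer 1. Step 4 is dual.

Let $r(v)$ be the number of requests that $v$ issues in the run. Since $d(v)\le M(v)^2$, Lemma 6 gives $\sum_vr(v)=O(n^2)$. This proves the first bound.

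For the second, take an optimal weighting for $\tau_0(f)$. Add $M(v)$ to the weight of each singleton $\{v\}$, and multiply all weights by $c_1$. The resulting weighting $(y_U)$ covers each $v$ at least $r(v)$ times. Its total weight is $\tau'\le c_1(\tau_0(f)+2n)$.

At a given moment, let $G$ be the set of open low gates. Let $R$ be the number of requests of the whole run that have yet to be settled. Then
$$R\le\sum_{v\in G}r(v)\le\sum_Uy_U|U\cap G|\le\tau'\max_U|U\cap G|.$$
Each $U\cap G$ is compatible. By Lemma 7, the probe chosen serves at least $R/(2\tau')$ gates. So an answer 1 multiplies $R$ by at most $1-1/(2\tau')$. Initially $R=O(n^2)$, so there are $O(\tau'\log n)$ such answers. The algorithm itself needs neither the weights nor the numbers $r(v)$.

It remains to compute the probe in step 3(a). Working upwards, give each node a value: the largest number of gates below it that can be served if it is selected. A class has the largest value of its items.

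- At a gate that is not open, add the $k$ largest values of children.
- At an open high gate, add the values of all its children in the draft, except the $w-1$ smallest among the closed ones.
- At an open low gate, choose $k$ among the open classes and closed children. Either take the best $k$, or take the classes meeting the request, complete them optimally, and add 1. Keep the better result.

With linear time selection this takes time $O(n)$. Every other query, link and stack operation also takes time $O(n)$. □

## 6 Lower bounds for individual formulas

### 6.1 Definitions

The *layer* of a node of $f$ is the number of light children entered on the path to it. There are at most $1+\log n$ layers. Fix a layer $j$, and let $G_j$ be its set of low gates.

Let $g$ be a regrouping that changes only the blocks of light children of gates in $G_j$. The nodes in layers at most $j$, their gate types, and the edges between them are the same in $f$ and $g$. We keep the designation of heavy children from $f$.

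An assignment $a$ *involves* $v\in G_j$ in $g$ if all of the following hold:

1. $g(a)=1$;
2. forcing the output of $v$ to 0 makes the output of $g$ equal to 0;
3. if $v$ has threshold 2, its heavy child is false under $a$.

### 6.2 Lemmas

**Lemma 8** *The gates of $G_j$ involved by one assignment in $g$ form a compatible set in $f$.*

*Proof:* If $v$ is involved, every node on the path from the root to $v$ is true. Every gate $Th_k^m$ strictly above $v$ has exactly $k$ true children. These paths are common to $f$ and $g$, so (C1) holds.

Any other member of $G_j$ below $v$ is below the heavy child of $v$. If $v$ has threshold 2, that child is false, and so has no involved gate below it. This gives (C2). □

A *pair question* about a hidden partition asks whether two elements are in the same part.

**Lemma 9** *Let $s_1,\dots,s_b$ be positive integers with sum $M$. Suppose a randomized algorithm using pair questions identifies, with probability at least $2/3$, each partition of an $M$-set with these part sizes, and each partition obtained from one of these by merging two parts. Let $E$ be its expected number of questions on a uniformly random partition with these sizes. Then*
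$$\sum_{i,i'}\min(s_i,s_{i'})\le150(E+M).$$

*Proof:* Generate the partition by placing the elements at random in a diagram with columns of heights $s_1,\dots,s_b$. Let row $r$ have $n_r$ cells. Then $\sum_rn_r=M$ and $\sum_rn_r^2=\sum_{i,i'}\min(s_i,s_{i'})$.

- *Row 1.* Fix a partition and two of its parts. Until the algorithm asks a question across these parts, it behaves as it would if they were merged. It outputs the original partition with probability at least $2/3$ in one case, and at most $1/3$ in the other. So it asks such a question with probability at least $1/3$. Summing over pairs of parts gives $E\ge\binom b2/3$. As $n_1=b$, we get $n_1^2\le6E+n_1$.

- *Row $r\ge2$.* Put $N=n_r$, and let $E_r$ be the expected number of questions that mention an element of row $r$. Reveal the positions of all elements outside this row. What remains is a uniformly random bijection from $N$ elements to $N$ columns. The partition determines it, because row 1 has been revealed. Every informative question asks whether a given element goes to a given column.

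  Omit uninformative and repeated questions, and stop after $K=\lfloor3E_r\rfloor+N$ questions. By Markov's inequality, the success probability is still at least $1/3$. Fix the coins and the revealed positions so that this remains true. We obtain a decision tree of depth at most $K$, with at most $N$ positive answers on each path, that identifies at least $N!/3$ bijections. Hence
$$\Big(\frac{eK}N\Big)^N\ge\sum_{i\le N}\binom Ki\ge\frac{N!}3\ge\Big(\frac N{3e}\Big)^N.$$
  It follows that $n_r^2\le3e^2K\le70(E_r+n_r)$.

A question mentions at most two rows, so $\sum_rE_r\le2E$. Adding the bounds proves the lemma. □

### 6.3 Comparison with other learners

**Theorem 2** *Let $\mathcal A$ be a randomized membership query algorithm that identifies every ROTB formula on $V$ with probability at least $2/3$. If $\mathcal A$ makes at most $q$ expected queries on each regrouping of $f$, then $\tau(f)=O(n+q\log n)$.*

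*Proof:* By duality it suffices to bound $\tau_0(f)$. Fix a layer $j$. Independently at each $v\in G_j$, redistribute the items of the light children uniformly at random among their blocks, keeping the sizes. Call the resulting formula $g$. These items contain no gate of $G_j$, so they are themselves unchanged. Let $I(v)$ be the expected number of queries of $\mathcal A$ that involve $v$ in $g$.

We claim that, for an absolute constant $c_2$,
$$d(v)\le c_2\,(I(v)+M(v)).\tag{1}$$

Fix $v=Th_k^m$ in $G_j$. We turn $\mathcal A$ into an algorithm that learns the partition of the light items of $v$ by pair questions. It makes the random choices at the other gates of $G_j$ itself. It also maintains classes of items known to lie in the same part.

Consider a query of $\mathcal A$. The simulator knows the value of each light item of $v$, the value $\beta$ of the heavy child, and whether the output depends on the value of $v$. If it does not, the simulator can answer at once. Otherwise the answer is 1 exactly when the true light items meet at least $\kappa=k-\beta$ parts. For $\kappa=1$ this needs no question. For $\kappa\ge2$, repeat the following.

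- If the true light items meet fewer than $\kappa$ classes, answer 0.
- Otherwise choose $\kappa$ of them from different classes, and ask about all pairs. If they lie in different parts, answer 1. If not, join two classes and repeat.

A round of questions has size at most $k^2$. It either joins two classes, which happens fewer than $M(v)$ times, or ends a query that involves $v$. So the expected number of questions is at most $k^2(I(v)+M(v))$.

The simulation remains valid when two light parts are merged. The gate then has $m-1\ge k$ children, so the target is still an ROTB function. In all these cases the target function determines the partition: since $k\ge2$, two items lie in different parts exactly when some minterm meets both. Thus Lemma 9 applies. Omitting the heavy block reduces $W(v)$ by at most $2M(v)$. Therefore $W(v)=O(k^2(I(v)+M(v)))$, which is (1).

Give each set $U\subseteq G_j$ a weight equal to $c_2$ times the expected number of queries whose set of involved gates is $U$. By Lemma 8, only compatible sets receive weight. Their total weight is at most $c_2q$. Add $c_2M(v)$ to the weight of each singleton $\{v\}$. By (1), each $v\in G_j$ is now covered at least $d(v)$ times. Summing over the layers gives
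$$\tau_0(f)\le c_2q(1+\log n)+2c_2n.\qquad□$$

**Corollary 2.1** *Under the assumptions of Theorem 2, Learn makes $O(n\log n+q\log^2n)$ queries on $f$.*

*Proof:* Combine Theorems 1 and 2. □

The OR in the example of Section 1 has no regrouping other than itself. Theorem 2 therefore gives the lower bound stated there.

A *teaching set* for $f$ is a set of assignments on which no other ROTB function on $V$ agrees with $f$ throughout. Let $T(f)$ be the least size of such a set. Every deterministic learner for the class makes at least $T(f)$ queries on $f$.

**Theorem 3** *If every block of every low or high gate of $f$ has at most $D$ items, then Learn makes $O(n\log n+D\,T(f)\log^2n)$ queries on $f$.*

*Proof:* Fix a smallest teaching set and a low gate $v=Th_k^m$. Joining two light children of $v$ under an OR gives an ROTB function $f'\le f$ different from $f$. So some assignment $a$ in the teaching set has $f(a)=1$ and $f'(a)=0$. Under $a$, the gate $v$ has exactly $k$ true children, including the two that were joined, and $a$ involves $v$ in $f$.

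One assignment accounts for at most $\binom k2$ pairs of children. Since $m\ge4$ and $W(v)\le Dm^2$, the number of assignments in the teaching set that involve $v$ is at least
$$\binom{m-1}2\Big/\binom k2\ \ge\ \frac{m^2}{3k^2}\ \ge\ \frac{d(v)}{3D}.$$
For each assignment and each layer, add weight $3D$ to the set of gates involved. By Lemma 8, $\tau_0(f)\le3D\,T(f)(1+\log n)$. The same holds for $f^d$, and Theorem 1 applies. □

Some restriction on the blocks is necessary. Let $n=m^2$, and let $f$ be $Th_2^m$ applied to $m$ ORs of $m$ variables each. The queries of Lemmas 3 and 4, together with $n+m^2$ tests of pairs that confirm the blocks, form a teaching set. So every regrouping of $f$ has a teaching set of size $O(n\log n)$. But $\tau(f)=n^{3/2}/4$, so by Theorem 2 every learner needs $\Omega(n^{3/2}/\log n)$ queries on one of them.

## 7 Quantum queries and learnability

A quantum membership query is the map $|a,b\rangle\mapsto|a,b\oplus f(a)\rangle$. We use two published results.

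- *Exact search* [BHMT 02]. If exactly one of $N$ elements is marked, it can be found with certainty using $O(\sqrt N)$ quantum queries. One more query, to check the element returned, covers the case in which none is marked.
- *The adversary bound* [A 02]. Let $X,Y$ be disjoint sets of oracles, with a relation between them in which every oracle has at least $\mu$ partners. Let $\lambda(x,a)$ count the partners of $x$ that differ from $x$ at $a$. Suppose $\lambda(x,a)\lambda(y,a)\le\lambda_0$ whenever $x,y$ are partners that differ at $a$. Then distinguishing $X$ from $Y$ with error at most $1/3$ takes $\Omega(\mu/\sqrt{\lambda_0})$ quantum queries.

**Theorem 4** *Every ROTB formula can be identified with certainty using $O(n^{3/2})$ quantum membership queries. Every quantum algorithm that identifies each ROTB formula with probability at least $2/3$ makes $\Omega(n^{3/2})$ queries in the worst case.*

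*Proof:* Find the skeleton, and apply Lemma 3 at each proper gate. This takes $O(n\log n)$ queries. Since $w\ge2$, one query now tests whether two pieces are mates. Process each $P_v$ and $Q_v$ one piece at a time, keeping one representative of each child seen so far. A new piece has at most one mate among the representatives. Exact search finds it, or shows that there is none, with $O(\sqrt n)$ queries. There are at most $n$ pieces.

For the lower bound, let $h=\lfloor n/2\rfloor\ge3$. For a permutation $\pi$ of $\{1,\dots,h\}$, put
$$f_\pi=Th_2^h(x_1\vee y_{\pi(1)},\dots,x_h\vee y_{\pi(h)}).$$
The value $f_\pi(a)$ depends on $\pi$ only when the true variables among these $2h$ are one $x_i$ and one $y_j$. In that case it is 0 exactly when $\pi(i)=j$.

Let $X$ and $Y$ correspond to the even and odd permutations. Relate permutations that differ by a transposition, so that $\mu=\binom h2$. If $\pi(i)=j$, then $h-1$ partners of $\pi$ differ from it at this assignment. If $\pi(i)\ne j$, exactly one does. Thus we may take $\lambda_0=h-1$, and the bound is $\Omega(h^{3/2})$. □

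## 8 Open Problems

Corollary 2.1 loses a factor $\log^2n$. One logarithm comes from the greedy choice of probes, and the other from treating the layers separately. We do not know whether either is necessary, or whether the additive term $n\log n$ can be replaced by a quantity that is optimal for each formula.

Theorem 4 concerns only the worst case. It would be interesting to find a quantum counterpart of $\tau(f)$.
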